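\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}

\title{Short proofs of order invariance for partially-joint structures
under complete deflation or full column rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi and Jung decompose multi-source data by visiting the subsets of sources
one at a time and deflating the scores that each subset shares. Their main
theorem asserts that, under relative independence, the resulting ranks do not
depend on the order of the visits. With their definition taken literally this
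is false, as three subspaces of the plane show. We prove the theorem in two
corrected forms, both suggested by their paper, by one dimension count. If each
step deflates against all earlier steps, as in their worked examples, relative
independence is necessary and sufficient. If their definition is kept, the
theorem holds among orderings that return a score matrix of full column rank,
a property their model requires. A second short argument shows that full column
rank for a single ordering makes the subspaces themselves the same for all
orderings. For three relatively independent sources, full column rank is also
necessary for the ranks to be invariant.
\end{abstract}

\section{Introduction}

Multi-source data record several groups of variables on the same $n$ subjects.
Write the $k$th data block as
\[
  X_k=Z_k+E_k\in\R^{p_k\times n},\qquad k=1,\dots,K,
\]
with signal $Z_k$ and noise $E_k$. A latent score may drive one block, several
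blocks or all of them. An integrative decomposition aims to say how many scores
belong to each set of blocks.

\citet{CJ}, hereafter CJ, attach a subspace $[W_S]\subseteq\R^n$ to each
non-empty $S\subseteq\{1,\dots,K\}$. They intersect the row spaces of the
$Z_k$, $k\in S$, and project away the subspaces found earlier for sets that
meet $S$. Larger sets are treated first, and ties are broken arbitrarily.
Their Theorem~1 states that the ranks $r(S)=\dim[W_S]$ are unaffected by the
tie-breaking, under a condition called relative independence. The argument
uses four lemmas and a proposition with seven cases. We know of no other proof,
and of no earlier correction.

That statement cannot be proved as printed, because Example~\ref{ex:counter}
refutes it. There are two natural repairs, and both come from CJ's own text.
\begin{enumerate}
\item \emph{Complete deflation.} Project away all earlier subspaces. This is
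the rule followed in CJ's Examples~A.3 and~A.4, which illustrate their theorem.
\item \emph{Full column rank.} Keep the definition, and assume that the score
matrix it returns has full column rank. CJ require this of the score matrix in
the model of their Section~2.1, but their construction does not guarantee it.
\end{enumerate}
Theorem~\ref{thm:rank} proves both repaired statements, for every $K$, from the
fact that deflation leaves the running sum of the subspaces unchanged.
Theorem~\ref{thm:space} strengthens the second: if one ordering gives full
column rank, then every ordering gives the same subspaces, with no further
hypothesis. CJ's uniqueness results under absolute orthogonality follow, with
that condition read as in Section~\ref{sec:theory}. For $K=3$, the second repair
covers every instance in which the printed statement is true. For $K\ge4$ it
does not, and we do not classify the remaining, rank-deficient, instances.

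Joint and individual components were studied by \citet{Lock} and \citet{Feng}.
For partially shared components, \citet{GL} prove uniqueness with orthonormal
scores and linearly independent loadings. \citet{Yi} avoid ties by treating all
sets of one size together. Their Example~1 has non-orthogonal pairwise shared
scores, the feature that also drives our counterexample. Closest to
Theorem~\ref{thm:space} is \citet[Theorem~1]{DIVAS}, who use the subspaces $M_S$
of \eqref{eq:M} and list full column rank among their identifiability
conditions. Their uniqueness statement concerns decompositions that reconstruct
the blocks and are orthogonal along nested sets, whereas we must derive these
properties for CJ's construction. Direct sums of the form \eqref{eq:sum} are
known as interaction decompositions; see \citet{SP}. The invariance of the
running sum is the familiar property of the Gram--Schmidt process. Our proofs
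use no result from these papers or from CJ.

Section~\ref{sec:frame} recalls the construction. Section~\ref{sec:theory} gives
the counterexample and states the results. The proofs and two further examples
are in the supplementary material at the end.

\section{Statistical framework}\label{sec:frame}

\subsection{Partially-joint structures}

Brackets denote the span of a list of vectors or of the columns of a matrix.
For a subspace $L\subseteq\R^n$, let $P_L^\perp$ be the orthogonal projection
onto $L^\perp$. Subspaces are \emph{independent} if their sum is direct; zero
subspaces are allowed.

The \emph{signal score subspace} $[V_k]\subseteq\R^n$ is the row space of $Z_k$.
An \emph{index-set} is a non-empty subset of $\{1,\dots,K\}$. The letters
$R,S,T$ denote index-sets, and we abbreviate $\{1,2\}$ to $12$, and so on. Put
\[
  A_S=\bigcap_{k\in S}[V_k].
\]
Given a subspace $[W_S]$ with orthonormal basis matrix $W_S$ for each $S$, the
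\emph{partially-joint structure} is the list of ranks $r(S)=\dim[W_S]$. The
\emph{score matrix} $W$ is the concatenation of the $W_S$. It has full column
rank exactly when the $[W_S]$ are independent. The \emph{loadings} are
$U_{(k),S}=Z_kW_S$ for $k\in S$.

\subsection{Partially-joint score subspace and index-set ordering}

An \emph{ordering} is a total order $\prec$ on the index-sets in which larger
sets come first.

\begin{definition}\label{def:W}
Fix an ordering, and let $\E(S)$ be given by one of the two rules
\begin{align*}
 \E(S)&=\{R: R\prec S,\ R\cap S\ne\emptyset\} &&\text{(overlap deflation)},\\
 \E(S)&=\{R: R\prec S\} &&\text{(complete deflation)}.
\end{align*}
Define recursively $[W_S]=D_SA_S$, where $D_S$ applies the projections
$P_{[W_R]}^\perp$, $R\in\E(S)$, one after another, earliest $R$ first. If
$\E(S)$ is empty, $D_S$ is the identity.
\end{definition}

Overlap deflation is CJ's Definition~1.

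\section{Theory}\label{sec:theory}

Let
\[
  I_l=\sum_{|T|>l}A_T,\qquad B_S=P_{I_{|S|}}^\perp A_S,
\]
with $I_K=\{0\}$. These subspaces involve no ordering. Following CJ, the family
$\{[V_k]\}$ is \emph{relatively independent} if, for each $l$, the subspaces
$B_S$ with $|S|=l$ are independent. CJ's Theorem~1 claims that overlap deflation
then gives the same ranks for all orderings.

\begin{example}[The printed statement is false]\label{ex:counter}
Let $K=3$, let $e_1,e_2$ be orthonormal, and take
\[
  [V_1]=[e_1,e_2],\qquad [V_2]=[e_1],\qquad [V_3]=[e_1+e_2].
\]
The only non-zero $B_S$ are $B_{12}=[e_1]$ and $B_{13}=[e_1+e_2]$, so the family
is relatively independent. Overlap deflation gives
$[W_{123}]=[W_{23}]=[W_1]=\{0\}$ and
\[
\begin{array}{c|cccc}
 & [W_{12}] & [W_{13}] & [W_2] & [W_3]\\ \hline
 12\prec13 & [e_1] & [e_2] & \{0\} & [e_1]\\
 13\prec12 & [e_1-e_2] & [e_1+e_2] & [e_1+e_2] & \{0\}
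\end{array}
\]
Thus $(r(2),r(3))$ is $(0,1)$ for one ordering and $(1,0)$ for the other. The
signals are row-centered if $e_1,e_2$ are chosen orthogonal to $(1,\dots,1)^T$.
\end{example}

CJ's proof relies on their Lemma~A.2, which equates $\sum_{R\in\E(S)}[W_R]$ with
$\sum_{R\in\E(S)}A_R$. For $S=\{3\}$ in the first row of the table, these sums
are $[e_2]$ and $[e_1+e_2]$. The identity does hold when the sums run over
\emph{all} earlier sets. This suggests counting the dimensions that $[W_S]$ adds
to all its predecessors. Define the \emph{net rank}
\begin{equation}\label{eq:net}
 \rho(S)=\dim\sum_{R\preceq S}[W_R]-\dim\sum_{R\prec S}[W_R]
        =r(S)-\dim\Bigl([W_S]\cap\sum_{R\prec S}[W_R]\Bigr).
\end{equation}

\begin{theorem}\label{thm:rank}
Under either deflation rule, the net ranks are the same for all orderings if and
only if $\{[V_k]\}$ is relatively independent, and then $\rho(S)=\dim B_S$.
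Moreover, $r(S)=\rho(S)$ in each of the following cases:
\begin{enumerate}
\item[(i)] deflation is complete;
\item[(ii)] the score matrix $W$ has full column rank;
\item[(iii)] $|S|>K/2$.
\end{enumerate}
In each of these cases, relative independence therefore gives $r(S)=\dim B_S$,
a value free of the ordering.
\end{theorem}

It is enough to check (ii) for one ordering. To state this, let
\begin{equation}\label{eq:M}
  M_S=A_S\cap\Bigl(\sum_{T\supsetneq S}A_T\Bigr)^{\perp}.
\end{equation}

\begin{theorem}\label{thm:space}
Under overlap deflation, the following are equivalent.
\begin{enumerate}
\item[(a)] The matrix $W$ has full column rank for some ordering.
\item[(b)] The $M_S$ are independent, and $M_R\perp M_S$ whenever $R\ne S$ and
$R\cap S\ne\emptyset$.
\end{enumerate}
When they hold, every ordering gives $[W_S]=M_S$ and $[U_{(k),S}]=Z_kM_S$. In
particular, the ranks, the score subspaces and the loading subspaces are then
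all uniquely determined.
\end{theorem}

CJ obtain uniqueness of the subspaces from a stronger condition. Given an
ordering, put
\[
  J_S=\sum_{|T|>|S|,\ T\cap S\neq\emptyset}[W_T].
\]
The family is \emph{absolutely orthogonal} if the $B_S$ with $|S|=l$ are mutually
orthogonal for each $l$, and $P_{J_S}^\perp A_S=B_S$ for all $S$. The next
result recovers CJ's Theorem~2 and Corollary~1.

\begin{corollary}\label{cor:abs}
Under overlap deflation, if absolute orthogonality holds for one ordering, then
every ordering gives $[W_S]=B_S$ and $[U_{(k),S}]=Z_kB_S$.
\end{corollary}

CJ write $J_S$ both as above and with $A_T$ in place of $[W_T]$, treating the two
sums as equal. Under the hypothesis of Corollary~\ref{cor:abs} they are equal,
by \eqref{eq:sum}. Imposing the condition only on the sum of the $A_T$ would not
suffice; see Example~\ref{ex:J}.

For three sources, full column rank marks exactly where CJ's Theorem~1 is true.

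\begin{proposition}\label{prop:three}
Let $K=3$ and let $\{[V_k]\}$ be relatively independent. Under overlap
deflation, the following are equivalent.
\begin{enumerate}
\item[(a)] The ranks $r(S)$ are the same for all orderings.
\item[(b)] The matrix $W$ has full column rank for some ordering.
\item[(c)] The subspaces $B_{12},B_{13},B_{23}$ are mutually orthogonal.
\end{enumerate}
\end{proposition}

With four sources, (a) no longer implies (b); see Example~\ref{ex:four}.

\appendix
\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}

\subsection{Basic facts}

The projection $P_{[W_R]}^\perp$ subtracts a vector of $[W_R]$ from its argument.
Hence every $x\in A_S$ satisfies
\begin{equation}\label{eq:expand}
  x=D_Sx+\sum_{R\in\E(S)}w_R,\qquad D_Sx\in[W_S],\quad w_R\in[W_R],
\end{equation}
where $w_R$ is the vector removed at step $R$. If the $[W_R]$, $R\in\E(S)$, are
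mutually orthogonal, then $D_S$ is the projection onto the orthogonal complement
of their sum.

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
By \eqref{eq:expand}, adding $[W_S]$ to $\sum_{R\prec S}[W_R]$ has the same
effect as adding $A_S$. With $l=|S|$, induction along the ordering gives
\[
  \sum_{R\preceq S}[W_R]=\sum_{R\preceq S}A_R
  =I_l\oplus\sum_{R\preceq S,\ |R|=l}B_R,
\]
and likewise with $\prec$ in place of $\preceq$. Subtracting dimensions,
\[
  \rho(S)=\dim B_S-\dim\Bigl(B_S\cap\sum_{R\prec S,\ |R|=l}B_R\Bigr).
\]
Relative independence makes the last term zero. Conversely, if $\rho(S)$ is the
same when $S$ comes first and when it comes last among the sets of size $l$,
then $B_S$ meets the sum of the other $B_R$ of that size only in $0$. Holding
for every $S$, this is relative independence.

In case (ii), $r(S)=\rho(S)$ by \eqref{eq:net}. In case (i), the $[W_R]$ are
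mutually orthogonal by induction, so (ii) applies. In case (iii), any two sets
up to and including $S$ intersect, so the two rules agree that far and (i)
applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:space}}

\begin{proof}
Assume (a) and use that ordering. Each vector of $\bigoplus_R[W_R]$ has unique
components, and \eqref{eq:expand} displays them for $x\in A_S$. Taking
$S=\{k\}$ shows that a vector of $[V_k]$ has non-zero components only at sets
containing $k$. So a vector $x\in A_S$ has non-zero components only at sets
containing $S$, and \eqref{eq:expand} reads
\[
  x=D_Sx+\sum_{T\supsetneq S}w_T.
\]
By downward induction on $|S|$ we may assume $[W_T]\subseteq A_T\subseteq A_S$
for $T\supsetneq S$. Then $D_Sx\in A_S$. Hence $[W_S]\subseteq A_S$, and
\begin{equation}\label{eq:sum}
  A_S=\bigoplus_{T\supseteq S}[W_T].
\end{equation}
We may now apply \eqref{eq:expand} to $x\in[W_S]$. Uniqueness of components
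forces every $w_R$ to vanish. No projection moves $x$, so $x\perp[W_R]$ for all
$R\in\E(S)$. Thus distinct intersecting sets have orthogonal subspaces. By
\eqref{eq:sum}, $\sum_{T\supsetneq S}A_T=\bigoplus_{T\supsetneq S}[W_T]$, and
its orthogonal complement in $A_S$ is $[W_S]$. So $[W_S]=M_S$, and (b) holds.

Assume (b) and take any ordering. By \eqref{eq:M} and downward induction,
$A_S=\sum_{T\supseteq S}M_T$. Suppose that $[W_R]=M_R$ for all $R\prec S$. Each
$R\in\E(S)$ meets each $T\supseteq S$, so $P_{M_R}^\perp$ annihilates $M_T$ if
$R=T$ and fixes it pointwise otherwise. Since $\E(S)$ contains every proper
superset of $S$ but not $S$ itself, $[W_S]=D_SA_S=M_S$. By induction this holds
for all $S$. This gives (a), and also $[U_{(k),S}]=Z_k[W_S]=Z_kM_S$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:abs}}

\begin{proof}
If $|T|>|S|$, then $B_T\subseteq I_{|S|}$, which is orthogonal to $B_S$. So all
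the $B_S$ are mutually orthogonal. In the given ordering, suppose that
$[W_R]=B_R$ for $R\prec S$. The factors of $D_S$ coming from larger sets compose
to $P_{J_S}^\perp$, which maps $A_S$ onto $B_S$. The remaining factors fix $B_S$.
By induction $[W_S]=B_S$ for all $S$. Thus $W$ has full column rank, and
Theorem~\ref{thm:space} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}
Assume (a). Theorem~\ref{thm:rank} gives $r(S)=\rho(S)$ for $|S|\ge2$. For
$S=\{1\}$, use an ordering that begins $123,12,13$. The first three subspaces
are mutually orthogonal, with sum $L=A_{12}+A_{13}\subseteq[V_1]$. Hence
$r(1)=\dim[V_1]-\dim L$. Also
\[
  [V_1]\cap I_1=[V_1]\cap(L+A_{23})=L+A_{123}=L,
\]
so $r(1)=\dim B_1=\rho(1)$. By (a) and symmetry, $r(S)=\rho(S)$ for all $S$ in
every ordering. Now \eqref{eq:net} gives (b).

For $|S|=2$, both $M_S$ and $B_S$ are the orthogonal complement of $A_{123}$ in
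$A_S$. So (b) implies (c) by Theorem~\ref{thm:space}.

Under (c), every ordering gives $[W_S]=B_S$ for $|S|\ge2$, and these four
subspaces are mutually orthogonal. Then $D_{\{k\}}$ projects away the sum of the
three whose index-sets contain $k$, whatever the ordering. This gives (a).
\end{proof}

\subsection{Examples}

Both examples use overlap deflation and orthonormal vectors $e_i$.

\begin{example}[Invariant ranks without full column rank]\label{ex:four}
Let $K=4$, $[V_1]=[V_2]=[e_1]$, $[V_3]=[e_1,e_2]$ and $[V_4]=[e_1+e_2]$. The
only non-zero $B_S$ are $B_{123}$ and $B_{34}$, so the family is relatively
independent. In every ordering the non-zero subspaces are $[W_{123}]=[e_1]$,
$[W_{34}]=[e_2]$ and $[W_4]=[e_1]$. The ranks are invariant, but the direction
$e_1$ is counted twice.
\end{example}

\begin{example}[The other expression for $J_S$]\label{ex:J}
Let $K=7$. Give the vectors $e_1$, $e_1+e_2$ and $e_1+e_2+e_3$ the labels
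$1234$, $456$ and $57$, respectively. Let $[V_k]$ be spanned by the vectors whose
label contains $k$. As the vectors are independent, $A_S$ is spanned by those
whose label contains $S$. The non-zero $B_S$ are
\[
  B_{1234}=[e_1],\qquad B_{456}=[e_2],\qquad B_{57}=[e_3].
\]
Let $J'_S=\sum_{|T|>|S|,\,T\cap S\ne\emptyset}A_T$. For the three labels this is
$\{0\}$, $[e_1]$ and $[e_1+e_2]$, and for every other $S$ it contains $A_S$.
Hence $P_{J'_S}^\perp A_S=B_S$ for all $S$.

Among sets of size at least three, the only non-zero subspaces are
$[W_{1234}]=[e_1]$ and $[W_{456}]=[e_2]$. If $57$ is the first pair in the
ordering, then $[W_{57}]=[e_1+e_3]$. If the pairs begin $56,57$, then
$[W_{56}]=[e_1]$ and $[W_{57}]=[e_3]$. So Corollary~\ref{cor:abs} fails with
$J'_S$ in place of $J_S$.
\end{example}

\end{document}
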